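# A Relax-and-Round Algorithm for Computing B-Stationary Points of Regular Mathematical Programs with Symmetric-Cone and Polyhedral Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth programs with complementarity constraints over a symmetric cone, such as a product of semidefinite and second-order cones, and over an arbitrary polyhedron. We give an algorithm that solves one convex program per iteration and rounds its solution to a complementary point. Assume Lipschitz gradients, a bounded $\epsilon$-feasible set, a nearly feasible start, a uniform regularity condition and sufficiently large parameters. Then every cluster point is B-stationary. Neither strict complementarity nor linear independence of the polyhedral constraints is needed.

A $\nu$-approximate first-order minimizer is found in $O(\nu^{-4}\log\nu^{-1})$ iterations, or $O(\nu^{-2}\log\nu^{-1})$ in the polyhedral case. The constants are polynomial in the dimensions, the parameters and the conditioning. For $C^\infty$ equations, regularity holds for almost every right-hand side, with the polyhedron left unperturbed. Curved constraints may not be degenerate in the same way: testing B-stationarity is coNP-hard for lower-level sets defined by convex quadratic inequalities with a Slater point.

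**Key words.** MPEC, B-stationary point, semidefinite complementarity, rounding, iteration complexity.

## 1 Introduction

The subject of this paper is the mathematical program with equilibrium constraints (MPEC)

$$
\begin{array}{lll}
\text{minimize} & f(z) & \\
\text{subject to} & h(z)=0, & \\
& G_i(y)\ge 0 & i=1,\ldots,p,\\
& \lambda_i\ge 0,\quad \lambda_iG_i(y)=0 & i=1,\ldots,m,\\
& X\in\mathcal K,\quad Y\in\mathcal K,\quad \langle X,Y\rangle=0, &
\end{array}
\tag{1}
$$

in the variable $z=(y,\lambda,X,Y)$, where $y\in\Re^n$ and $m\le p$. The functions $f$ and $h$ are continuously differentiable, with values in $\Re$ and $\Re^q$. Each $G_i(y)=a_i^Ty-b_i$ is affine with $\|a_i\|=1$; a linear equation in $y$ is written as two inequalities. The cone $\mathcal K$ is symmetric. Either block $(y,\lambda)$ or $(X,Y)$ may be absent.

Fukushima and Tseng [9] asked for an implementable algorithm whose cluster points are B-stationary even when strict complementarity fails. They treated linear complementarity constraints under a uniform linear independence constraint qualification (LICQ). Their erratum [10] explains that the original argument gives only M-stationarity, and recovers B-stationarity for a modified method under an error bound. Other methods based on LICQ followed, e.g., [12].

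Without LICQ, B-stationarity has been reached by combinatorial means. The methods in [16, 18] solve subproblems that retain the complementarity constraints. The recent method in [13] solves only linear programs, but samples among up to $2^m$ branches. Projected gradient descent works on any closed set [19], but projection onto the feasible set of (1) is itself an MPEC. Some assumption is unavoidable, since testing local minimality of piecewise affine functions is coNP-hard [24].

For two important classes, these results give no method with tractable iterations.

* **Conic complementarity.** Over a semidefinite or second-order cone, a continuum of branches can meet at one point. Optimality conditions are known [7, 25, 28]. The algorithms known to us guarantee C-stationarity [27], or B-stationarity under strict complementarity [26].
* **Degenerate polyhedra.** Flow and assignment polytopes have many dependent active constraints. For an equilibrium on such a polytope, LICQ can fail for an open set of costs, so perturbing the costs does not restore it.

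We give one algorithm for both classes. It solves a convex relaxation near the current point and then rounds the solution, at a loss of higher than first order. Under assumptions (A1)–(A3) below, from a nearly feasible start and with large enough parameters, every cluster point $\bar z$ is feasible and satisfies

$$f(z)\ge f(\bar z)-M\|z-\bar z\|^{\gamma}\qquad\text{for all feasible }z.$$

Here and throughout,

$$\gamma:=2\ \text{ if the block }(X,Y)\text{ is absent},\qquad \gamma:=4/3\ \text{ otherwise}.$$

Since $\gamma>1$, the point $\bar z$ is B-stationary. An approximate form of this inequality is obtained after polynomially many iterations (Theorem 2).

Several ingredients are borrowed. The use of two branches to detect descent underlies the optimality conditions in [2, 20, 22], and our regularity condition is of the type used in [11]. The genericity argument follows [23], and the resetting of the trust region follows [15, 16]. The polyhedral rounding adapts pipage rounding [1], and the conic rounding uses the Powers–Størmer inequality [21]. What is new is the relaxation together with its two rounding bounds, which hold uniformly as ranks and active sets change, and the resulting algorithm.

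**Notation.** We regard $\mathcal K$ as the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of rank $r$, with product $\circ$, unit $e$, trace inner product and quadratic representation $P(\cdot)$. The reader may think of symmetric matrices, where $X\circ Y=(XY+YX)/2$ and $P(A)X=AXA$. We use the following facts from [8].

* Each $U\in\mathbb V$ has a spectral decomposition $U=\sum_{i=1}^r u_ie_i$, which defines $U_+$, $U_-$, $|U|=U_++U_-$ and $\operatorname{sign}U$. The frame $\{e_i\}$ splits $\mathbb V$ into orthogonal Peirce spaces $\mathbb V_{ij}$, $i\le j$. Multiplication by $U$ acts on $\mathbb V_{ij}$ as the scalar $(u_i+u_j)/2$.
* The cone $\mathcal K$ is self-dual, and $\langle X\circ Y,Z\rangle=\langle X,Y\circ Z\rangle$. Orthogonal elements of $\mathcal K$ share a frame and have zero product.
* $P(A)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$, and onto $\mathcal K$ if $A$ is invertible. The map $P(\sum_{i\in J}e_i)$ is the orthogonal projector onto $\bigoplus_{i,j\in J}\mathbb V_{ij}$.

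The norm $\|U\|_1:=\sum_i|u_i|$ is the maximum of $\langle S,U\rangle$ over all $S$ with eigenvalues in $[-1,1]$. Hence

$$\|X\circ Y\|\le\|X\circ Y\|_1\le\|X\|\,\|Y\|.\tag{2}$$

Unmarked norms are Euclidean norms or the induced operator norms, and $h'(z)$ is the Jacobian. Arithmetic and spectral decompositions are taken to be exact.

## 2 Some Properties

Let $\Gamma$ be the set of points satisfying all constraints of (1) except possibly $h(z)=0$. Let $\mathcal D\supseteq\Gamma$ be the convex set obtained by also dropping the equations $\lambda_iG_i(y)=0$ and $\langle X,Y\rangle=0$. For $\epsilon\ge0$, put

$$\mathcal F_\epsilon:=\{z\in\Gamma:\|h(z)\|\le\epsilon\},\qquad I_\epsilon(z):=\{i: G_i(y)\le\epsilon\}.$$

A point $\bar z\in\mathcal F_0$ is *B-stationary* if $\langle\nabla f(\bar z),d\rangle\ge0$ for every $d$ in the tangent cone of $\mathcal F_0$ at $\bar z$.

### Regularity

For $s=(d,\mu,S)\in\Re^n\times\Re^m\times\mathbb V$ with $\|s\|\le1$, define

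$$T(z,s):=\big(y+d,\ (\lambda_i(1+\mu_i))_{i=1}^m,\ P(e+S/2)X,\ P(e+S/2)^{-1}Y\big).$$

This map preserves the signs of the $\lambda_i$, membership in $\mathcal K$, and the value $\langle X,Y\rangle$. Its derivative in $s$ at $s=0$ is the linear map

$$B(z)s:=\big(d,\ (\lambda_i\mu_i)_{i=1}^m,\ S\circ X,\ -S\circ Y\big).$$

Indeed, $P(e+S/2)X=X+S\circ X+P(S)X/4$, where $\|P(S)\|\le\|S\|^2$, and the eigenvalues of $P(e+S/2)$ are at least $1/4$. Thus, with an absolute constant $c_0$,

$$
\begin{aligned}
\|T(z,s)-z-B(z)s\|&\le c_0\|z\|\,\|s\|^2,\\
\|B(z)\|\le\max\{1,\|z\|\},\qquad \|B(z)-B(z')\|&\le\|z-z'\|.
\end{aligned}
\tag{3}
$$

Let $\mathcal S_\epsilon(z):=\{(d,\mu,S): a_i^Td=0\ \ \forall i\in I_\epsilon(z)\}$. We call $z\in\mathcal F_0$ *regular* if

$$h'(z)B(z)\,\mathcal S_0(z)=\Re^q.$$

The problem in [9] has pairs $0\le G_i(y)\perp H_i(y)\ge0$, and takes the form (1) with $h(z)=H(y)-\lambda$. Regularity then says that the active gradients $\nabla H_i$ are linearly independent modulo the span of the other active gradients. Those other gradients may be dependent in any way.

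Our analysis uses the following quantitative assumptions, with $\epsilon,\eta\in(0,1]$ and $\Lambda\ge1$.

* **(A1)** $\|z\|\le\Lambda$ on $\mathcal F_\epsilon$. On the ball $\mathcal B:=\{z:\|z\|\le\Lambda+1\}$, the norms and Lipschitz constants of $\nabla f$ and $h'$ are at most $\Lambda$.
* **(A2)** For each $z\in\mathcal F_\epsilon$, the functions $G_i$, $i\in I_\epsilon(z)$, have a common zero.
* **(A3)** For each $z\in\mathcal F_\epsilon$, the map $h'(z)B(z):\mathcal S_\epsilon(z)\to\Re^q$ has a right inverse of norm at most $1/\eta$.

**Theorem 1**

*(a) Suppose that $\nabla f$ and $h'$ are locally Lipschitz, $\mathcal F_{\epsilon_0}$ is bounded for some $\epsilon_0>0$, and every feasible point is regular. Then (A1)–(A3) hold for some $\epsilon,\eta,\Lambda$.*

*(b) Suppose that $h$ is $C^\infty$. For almost every $\xi\in\Re^q$, every feasible point of (1) with $h$ replaced by $h+\xi$ is regular.*

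**Proof.** (a) Condition (A1) holds for all $\epsilon\le\epsilon_0$ if $\Lambda$ is large. Suppose that (A2) or (A3) fails at $z^j$ for $\epsilon=\eta=1/j$, for every large $j$. Along a subsequence, $z^j\to\bar z\in\mathcal F_0$ and $I_{1/j}(z^j)\subseteq I_0(\bar z)$. Then $\bar y$ is a common zero as required in (A2). Moreover, $\mathcal S_{1/j}(z^j)\supseteq\mathcal S_0(\bar z)$, and on the latter space the maps $h'(z^j)B(z^j)$ converge to a surjection. They therefore have uniformly bounded right inverses for large $j$, a contradiction.

(b) The set $\Gamma$ is semialgebraic, so it is a finite union of $C^\infty$ manifolds [3]. By Sard's theorem, for almost every $\xi$ the vector $-\xi$ is a regular value of the restriction of $h$ to each of them. It suffices to show that the velocity $(\dot y,\dot\lambda,\dot X,\dot Y)$ of any differentiable curve in $\Gamma$ passing through $z$ lies in $B(z)\mathcal S_0(z)$.

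Nonnegativity gives $a_i^T\dot y=0$ for $i\in I_0(z)$, and $\dot\lambda_i=0$ if $\lambda_i=0$. Write $X=\sum\alpha_ie_i$ and $Y=\sum\beta_ie_i$. The projection of the curve $X(\cdot)$ by $P(\sum_{\alpha_i=0}e_i)$ lies in $\mathcal K$ and vanishes at the given point. Its velocity there lies in $\mathcal K\cap-\mathcal K=\{0\}$. So the Peirce component $\dot X_{ij}$ vanishes when $\alpha_i+\alpha_j=0$, and likewise $\dot Y_{ij}=0$ when $\beta_i+\beta_j=0$. Differentiating $X\circ Y=0$ gives

$$(\alpha_i+\alpha_j)\dot Y_{ij}+(\beta_i+\beta_j)\dot X_{ij}=0.$$

In every case there is $S_{ij}\in\mathbb V_{ij}$ with $2\dot X_{ij}=(\alpha_i+\alpha_j)S_{ij}$ and $2\dot Y_{ij}=-(\beta_i+\beta_j)S_{ij}$. Hence $(\dot X,\dot Y)=(S\circ X,-S\circ Y)$. ■

### Rounding over a polyhedron

Let $\kappa\ge1$ be such that each $a_i$ has distance either $0$ or at least $1/\kappa$ from the span of any subfamily of $a_1,\ldots,a_p$. This is the condition number of [4]. It is finite for every polyhedron, however degenerate. For the normalized rows of a totally unimodular matrix one may take $\kappa=n$.

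For $I\subseteq\{1,\ldots,p\}$, let $\mathcal W_I$ be the set of $w=(y,\lambda)$ such that $G_i(y)\ge0$ for $i\in I$, $\lambda\ge0$, and $\lambda_i=0$ for $i\notin I$.

**Lemma 1** *Suppose that the $G_i$, $i\in I$, have a common zero and that $K\ge2\kappa$. Given vectors $\ell$ and $\hat w$, let*

$$\Phi(w):=\langle\ell,w-\hat w\rangle+K\|w-\hat w\|^2+K^2\sum_{i=1}^m\lambda_iG_i(y).$$

*From any $w^0\in\mathcal W_I$ one can compute $\tilde w\in\mathcal W_I$ with $\tilde\lambda_iG_i(\tilde y)=0$ for all $i\le m$ and $\Phi(\tilde w)\le\Phi(w^0)$. This takes at most $m+n$ steps, each consisting of an orthogonal projection and a ratio test.*

**Proof.** Let $w\in\mathcal W_I$ be the current point, and choose $i$ with $\lambda_iG_i(y)>0$. Then $i\in I$. Let $N$ be the span of the $a_j$ with $j\in I$ and $G_j(y)=0$. If $\bar y$ is the common zero, then $G_j(y)=a_j^T(y-\bar y)$ for all $j\in I$. Thus $y-\bar y$ is orthogonal to $N$ but not to $a_i$, and so $a_i\notin N$.

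Let $d$ be the normalized projection of $a_i$ onto $N^\perp$, so that $a_i^Td\ge1/\kappa$. Let $w(\tau)$ be obtained by replacing $y$ with $y+\tau d$ and $\lambda_i$ with $\lambda_i-\tau$. The values of $\tau$ with $w(\tau)\in\mathcal W_I$ form a closed interval containing $0$. It is bounded, because $-G_i(y)/a_i^Td\le\tau\le\lambda_i$ on it.

The function $\Phi(w(\tau))$ is quadratic in $\tau$, with leading coefficient $2K-K^2a_i^Td\le0$. Hence at one endpoint of the interval its value is at most $\Phi(w)$. Move to that endpoint.

Active constraints in $I$ remain active, and zero multipliers remain zero. At the endpoint, either $\lambda_i$ vanishes or a constraint $j\in I$ with $a_j^Td\ne0$ becomes active. In the second case $\dim N$ increases. So the process stops within $m+n$ steps. ■

### Rounding over a symmetric cone

Given $X,Y\in\mathcal K$ and $\theta>0$, write $X-Y=\sum u_ie_i$ and put

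$$X_0:=\sum_{u_i>\theta}u_ie_i,\qquad Y_0:=\sum_{u_i<-\theta}|u_i|e_i,\qquad \Pi:=P\Big(\sum_{|u_i|\le\theta}e_i\Big).$$

Consider the two pairs

$$(X_0+2\Pi X,\ Y_0)\qquad\text{and}\qquad(X_0,\ Y_0+2\Pi Y).\tag{4}$$

Each consists of orthogonal elements of $\mathcal K$, because $X_0$, $Y_0$ and the range of $\Pi$ are mutually orthogonal.

**Lemma 2** *Let $\omega:=\|X\circ Y\|_1$ and $\ell\in\mathbb V\times\mathbb V$. Let $(\tilde X,\tilde Y)$ be a pair in (4) with the smaller inner product with $\ell$. Then $\Delta:=(\tilde X-X,\tilde Y-Y)$ satisfies*

$$\langle\ell,\Delta\rangle\le6\|\ell\|\,\omega/\theta,\qquad\|\Delta\|^2\le2r\theta^2+4\omega.$$

**Proof.** Put $U:=X-Y$, $Z:=X+Y$ and $E:=Z-|U|$. Then

$$(Z+|U|)\circ E=Z^2-U^2=4X\circ Y.\tag{5}$$

Take the inner product with $\operatorname{sign}E$. Since $E_+$, $E_-$, $Z$ and $|U|$ lie in $\mathcal K$,

$$4\omega\ge\langle E_++E_-,Z+|U|\rangle\ge\langle E_+-E_-,Z-|U|\rangle=\|E\|^2.$$

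This is the Powers–Størmer argument.

Next, (5) can be written as $2|U|\circ E=4X\circ Y-E^2$, so (2) gives $\|2|U|\circ E\|\le8\omega$. Multiplication by $2|U|$ acts on $\mathbb V_{ij}$ as $|u_i|+|u_j|$. This number exceeds $\theta$ on every Peirce space outside the range of $\Pi$. Therefore $E':=E-\Pi E$ satisfies

$$\|E'\|\le8\omega/\theta.$$

From $X=U_++E/2$ and $Y=U_-+E/2$ we get

$$X=X_0+\Pi X+E'/2,\qquad Y=Y_0+\Pi Y+E'/2.$$

So the two possible values of $\Delta$ are

$$\pm(\Pi X,-\Pi Y)-\tfrac12(E',E').$$

For the better sign, $\langle\ell,\Delta\rangle\le\|\ell\|\,\|E'\|/\sqrt2\le6\|\ell\|\omega/\theta$. For either sign, orthogonality gives

$$\|\Delta\|^2=\tfrac12\big(\|\Pi U\|^2+\|\Pi Z\|^2+\|E'\|^2\big).$$

Here $\|\Pi U\|^2\le r\theta^2$ and $\|\Pi Z\|^2\le2r\theta^2+2\|\Pi E\|^2$. Hence $\|\Delta\|^2\le2r\theta^2+\|E\|^2\le 2r\theta^2+4\omega$. ■

The lemma requires no gap in the spectrum at $\theta$. This is what makes it uniform near points where the ranks change.

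## 3 A Relax-and-Round Algorithm

The algorithm uses the number $\epsilon$ from (A1)–(A3), a penalty parameter $\rho$, and a number $K\ge1$. Its merit function is

$$\phi(z):=f(z)+\rho\|h(z)\|.$$

Start with $z^0\in\mathcal F_{\epsilon/2}$ and $t_0:=K^{-3}$. Iteration $k$ begins with a point $z^k\in\mathcal F_\epsilon$ and a radius $t_k$. Define the convex functions

$$
\begin{aligned}
\phi_k(z)&:=f(z^k)+\langle\nabla f(z^k),z-z^k\rangle+\rho\|h(z^k)+h'(z^k)(z-z^k)\|,\\
\omega_k(z)&:=\sum_{i=1}^m\big(\lambda_iG_i(y^k)+\lambda_i^kG_i(y)\big)+\|X\circ Y^k+X^k\circ Y\|_1.
\end{aligned}
$$

**Step 1 (relax):** Compute a feasible solution $\hat z$, with value within $t_k^2$ of the optimum, of the convex program

$$
\begin{array}{ll}
\text{minimize}&\phi_k(z)\\
\text{subject to}& z\in\mathcal D,\qquad\|z-z^k\|^2+\omega_k(z)\le t_k^2.
\end{array}
\tag{6}
$$

[**Comment**: The point $z^k$ is feasible for (6).]

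**Step 2 (round):** Let $I:=I_\epsilon(z^k)$, and let $R$ be the least-norm right inverse of $h'(z^k)B(z^k)$ on $\mathcal S_\epsilon(z^k)$. Put

$$Q:=\mathrm{Id}-B(z^k)R\,h'(z^k),\qquad\ell:=Q^T\nabla f(z^k).$$

Compute $\tilde z$ block by block, using the corresponding block of $\ell$.

* Apply Lemma 1 with $\hat w=(\hat y,\hat\lambda)$. Take for $w^0$ the point $\hat w$ with the multipliers $\hat\lambda_i$, $i\notin I$, set to zero.
* Apply Lemma 2 to $(\hat X,\hat Y)$ with $\theta=t_k^{2/3}$.

**Step 3 (correct):** Put

$$s:=-R\,h'(z^k)(\tilde z-\hat z),\qquad z^+:=T(\tilde z,s).$$

[**Comment**: To first order, this cancels the effect of rounding on $h$. The vector $\ell$ in Step 2 measures the effect on $f$ of rounding and correction together.]

**Step 4 (test):** If $\phi(z^+)\le\phi(z^k)-t_k^\gamma$, call the iteration *successful* and set $z^{k+1}:=z^+$, $t_{k+1}:=t_0$. Otherwise set $z^{k+1}:=z^k$, $t_{k+1}:=t_k/2$.

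**Note 1:** We have $\|U\|_1=\min\{\langle e,V+W\rangle:U=V-W,\ V,W\in\mathcal K\}$. So (6) is a linear conic program over $\mathcal K$, orthants and second-order cones. The rest of the iteration consists of function and gradient evaluations, polynomially many operations of linear algebra, and one spectral decomposition.

**Note 2:** When the block $(X,Y)$ is absent, the conditions $z\in\mathcal D$, $\omega_k(z)=0$ relax complementarity exactly as in the relaxed problem of [9]. That set changes abruptly with $z^k$, whereas $\omega_k$ depends continuously on $z^k$.

**Note 3:** For $z\in\mathcal D$, let $\omega(z):=\sum_{i\le m}\lambda_iG_i(y)+\|X\circ Y\|_1$. Since $z^k\in\Gamma$,

$$X\circ Y=X\circ Y^k+X^k\circ Y+(X-X^k)\circ(Y-Y^k),$$

and the same identity holds for each product $\lambda_iG_i(y)$. With (2), this gives

$$|\omega(z)-\omega_k(z)|\le(m+1)\|z-z^k\|^2\qquad\forall z\in\mathcal D.\tag{7}$$

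There are two consequences. First, $\omega(\hat z)\le(m+1)t_k^2$. Second, every $z\in\Gamma$ with $\sqrt{m+2}\,\|z-z^k\|\le t_k$ is feasible for (6). Thus (6) covers all branches near $z^k$ at once.

## 4 Convergence to a B-Stationary Point

Let

$$\chi:=\max\{m,\ r,\ \kappa,\ \Lambda,\ \rho,\ 1/\epsilon,\ 1/\eta\}.$$

All polynomials mentioned in this section are universal.

**Theorem 2** *Assume (A1)–(A3). Let $z^0\in\mathcal F_{\epsilon/2}$ and $\rho\ge\max\{6\Lambda^2/\epsilon,\ 1+\Lambda^2/\eta\}$. There is a number $K_0$, bounded by a polynomial in $\chi$, such that for every $K\ge K_0$ the algorithm is well defined and its iterates lie in $\mathcal F_\epsilon$. Moreover, the following hold for a number $M$ bounded by a polynomial in $\chi$ and $K$.*

*(a) If iteration $k$ is unsuccessful, then $\|h(z^k)\|\le Mt_k^\gamma$ and*

$$f(z)\ge f(z^k)-M\max\{\|z-z^k\|,\ t_k\}^\gamma\qquad\forall z\in\mathcal F_0.$$

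*(b) Let $t=2^{-J}t_0$ for an integer $J\ge0$. An unsuccessful iteration with radius $t$ occurs among the first $(J+1)\big(1+(2\Lambda^2+\rho)t^{-\gamma}\big)$ iterations.*

*(c) Every cluster point $\bar z$ of $\{z^k\}$ is feasible and satisfies*

$$f(z)\ge f(\bar z)-M\|z-\bar z\|^\gamma\qquad\forall z\in\mathcal F_0.$$

*In particular, $\bar z$ is a B-stationary point of (1).*

**Proof.** The letter $c$ denotes positive numbers, possibly different at each occurrence, that are bounded by a polynomial in $\chi$. They do not depend on $K$, $k$ or $t_k$. We will impose finitely many conditions of the form $K\ge c$, beginning with $K\ge2\kappa$ and $K\ge2/\epsilon$. These define $K_0$.

If $z^k\in\mathcal F_\epsilon$, then by (A1) the function $\phi_k$ is $c$-Lipschitz, $\phi$ is $c$-Lipschitz on $\mathcal B$, and

$$|\phi(z)-\phi_k(z)|\le c\|z-z^k\|^2\qquad\forall z\in\mathcal B.\tag{8}$$

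*One iteration.* Suppose that $z^k\in\mathcal F_\epsilon$, and write $t=t_k\le K^{-3}$. We claim that $z^+$ is well defined, lies in $\Gamma\cap\mathcal B$, and satisfies

$$\phi(z^+)\le\phi_k(\hat z)+cK^2t^\gamma.\tag{9}$$

By (A3) and (3), the norms of $R$, $Q$ and $\ell$ are at most $c$. For $i\notin I$ we have $G_i(\hat y)>\epsilon-t\ge\epsilon/2$. Since $\omega(\hat z)\le ct^2$, the multipliers removed in Step 2 sum to at most $ct^2$. Hence $\Phi(w^0)\le cK^2t^2$, and Lemma 1 applies by (A2).

In Lemma 2 we have $\omega\le ct^2$ and $\theta=t^{2/3}$, so both bounds there are at most $ct^{4/3}$. Adding the two blocks and writing $\delta:=\|\tilde z-\hat z\|$, we obtain

$$\langle\ell,\tilde z-\hat z\rangle+K\delta^2\le cK^2t^\gamma.\tag{10}$$

Since $t^\gamma\le K^{-4}$, this implies $K\delta^2\le c\delta+cK^{-2}$. Therefore

$$\delta\le c/K,\qquad\|s\|\le c\delta\le c/K.$$

For $K\ge c$ we have $t+\delta+\|s\|\le\epsilon\le1$, so $z^+$ is defined. For $i\in I$, we have $G_i(y^+)=G_i(\tilde y)$ because $s\in\mathcal S_\epsilon(z^k)$. For $i\notin I$, we have $G_i(y^+)>\epsilon-t-\delta-\|s\|\ge0$, and $\lambda_i^+=0$ if $i\le m$. The map $T$ preserves the remaining conditions, so $z^+\in\Gamma$.

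By (3) and $\|\tilde z-z^k\|\le\delta+t$,

$$\|z^+-\hat z-Q(\tilde z-\hat z)\|=\|T(\tilde z,s)-\tilde z-B(z^k)s\|\le c(\delta^2+t^2).\tag{11}$$

In particular, $\|z^+-z^k\|\le c(\delta+t)$. This is at most $1$ for $K\ge c$, so $z^+\in\mathcal B$.

Because $h'(z^k)Q=0$,

$$\phi_k\big(\hat z+Q(\tilde z-\hat z)\big)=\phi_k(\hat z)+\langle\ell,\tilde z-\hat z\rangle.$$

Combining this with (8) and (11) yields

$$\phi(z^+)\le\phi_k(\hat z)+\langle\ell,\tilde z-\hat z\rangle+c(\delta^2+t^2).$$

For $K\ge c$, inequality (10) now gives (9).

*The iterates remain in $\mathcal F_\epsilon$.* After a successful iteration we have $\phi(z^+)\le\phi(z^0)$ and $z^+\in\Gamma\cap\mathcal B$. Hence

$$\rho\|h(z^+)\|\le\rho\epsilon/2+f(z^0)-f(z^+)\le\rho\epsilon/2+3\Lambda^2\le\rho\epsilon.$$

By induction, the algorithm is well defined and all iterates lie in $\mathcal F_\epsilon$.

(a) Let iteration $k$ be unsuccessful. Then each of the radii $t_0,t_0/2,\ldots,t_k$ has failed at the point $z^k$. We first show that

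$$\phi(z)\ge\phi(z^k)-M_1\max\{\|z-z^k\|,t_k\}^\gamma\qquad\forall z\in\Gamma\cap\mathcal B,\tag{12}$$

with $M_1$ bounded by a polynomial in $\chi$ and $K$.

Put $\tau:=\max\{\sqrt{m+2}\,\|z-z^k\|,\ t_k\}$. If $\tau\le t_0$, one of the failed radii $t$ lies in $[\tau,2\tau]$. By Note 3, $z$ is feasible for (6) with that radius. For the corresponding points $\hat z$ and $z^+$, inequalities (8) and (9) give

$$\phi(z^k)-t^\gamma<\phi(z^+)\le\phi_k(z)+t^2+cK^2t^\gamma\le\phi(z)+cK^2t^\gamma.$$

If $\tau>t_0$, Lipschitz continuity gives

$$\phi(z^k)-\phi(z)\le c\tau\le c\tau^\gamma/t_0^{\gamma-1}\le cK^3\tau^\gamma.$$

This proves (12). Since $\phi=f$ on $\mathcal F_0$ and $\phi(z^k)\ge f(z^k)$, the inequality for $f$ follows.

To bound the residual, suppose that $h(z^k)\ne0$. For $0<\sigma\le\|h(z^k)\|$, put

$$s_\sigma:=-\sigma R\,h(z^k)/\|h(z^k)\|.$$

The choice of $\rho$ gives

$$\phi_k\big(z^k+B(z^k)s_\sigma\big)\le\phi(z^k)+\Lambda^2\sigma/\eta-\rho\sigma\le\phi(z^k)-\sigma.$$

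If $\sigma\le1/c$, the point $T(z^k,s_\sigma)$ lies in $\Gamma\cap\mathcal B$ and within $c\sigma$ of $z^k$. By (3) and (8), its merit value is at most $\phi(z^k)-\sigma+c\sigma^2$. So (12) implies

$$\sigma\le c\sigma^2+M_1(c\sigma)^\gamma+M_1t_k^\gamma.$$

Since $\gamma\ge4/3$, there is $\sigma_0\in(0,1]$, with $1/\sigma_0$ polynomially bounded in $\chi$ and $K$, such that for $\sigma\le\sigma_0$ this inequality is valid and its first two right-hand terms sum to at most $\sigma/2$. Taking $\sigma=\min\{\|h(z^k)\|,\sigma_0\}$ and using $\|h(z^k)\|\le1$, we obtain

$$\sigma_0\|h(z^k)\|\le\sigma\le2M_1t_k^\gamma.$$

Thus (a) holds with $M:=2M_1/\sigma_0$.

(b) Up to the first unsuccessful iteration with radius $t$, all radii are at least $t$. Each success in this period lowers $\phi$ by at least $t^\gamma$, while the total decrease is at most $2\Lambda^2+\rho$. At most $J+1$ iterations are spent at each iterate. This gives the bound.

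(c) If there are finitely many successes, then $z^k$ is eventually constant and $t_k\to0$. The assertions of feasibility and growth follow from (a).

Suppose instead that there are infinitely many successes. The sum of $t_k^\gamma$ over them is finite, so their radii tend to zero. For each $k$, let $k'\ge k$ be the next successful iteration. For large $k$ we have $t_{k'}<t_0$. Then iteration $k'-1$ is unsuccessful, has radius $2t_{k'}$, and satisfies $z^{k'-1}=z^{k'}=z^k$. So the bounds in (a) hold at $z^k$ with a radius that tends to zero. Passing to the limit along a convergent subsequence gives $h(\bar z)=0$ and the stated inequality. Also $\bar z\in\Gamma$, because $\Gamma$ is closed.

Finally, let $\bar z+\tau_jd^j\in\mathcal F_0$ with $\tau_j\downarrow0$ and $d^j\to d$. Dividing the inequality by $\tau_j$ and using $\gamma>1$ gives $\langle\nabla f(\bar z),d\rangle\ge0$. ■

To express the result in terms of an accuracy $\nu\in(0,1/2)$, let $t$ be the largest radius $2^{-J}t_0$ with $Mt^{\gamma-1}\le\nu$. The iterate given by (b) satisfies

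$$\|h(z^k)\|\le\nu t,\qquad f(z)\ge f(z^k)-\nu t\quad\forall z\in\mathcal F_0\text{ with }\|z-z^k\|\le t.$$

This is what we call a $\nu$-approximate first-order minimizer, in the spirit of [5]. It is reached in $O(\nu^{-2}\log\nu^{-1})$ iterations if $\gamma=2$, and in $O(\nu^{-4}\log\nu^{-1})$ iterations if $\gamma=4/3$. The constants are polynomial in $\chi$ and $K$.

## 5 Variational Inequality Constraints

We now apply Theorem 2 to MPECs in their original variables. Let $C_0$ and $C_1$ be nonempty polyhedra, and let $C:=C_1\times\mathcal K$. Given a mapping $F$ and a cost vector $\xi$, define

$$\mathcal E(\xi):=\{(x,u)\in C_0\times C:\ \langle F(x,u)+\xi,\ u'-u\rangle\ge0\ \ \forall u'\in C\}.$$

The problem is to minimize $f(x,u)$ over $\mathcal E(\xi)$.

Write $C_1=\{v:A_0v=b_0,\ Av\ge b\}$, where $A_0$ has independent rows, $A$ has rows of unit norm, and $Av^\circ>b$ for some $v^\circ\in C_1$. Every nonempty polyhedron has such a description. With $u=(v,X)$ and multipliers $(\pi,\lambda,Y)$, the problem takes the form (1), where $y=(x,v,\pi)$ and

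$$h(z)=F(x,u)+\xi-(A_0^T\pi+A^T\lambda,\ Y).$$

The constraints defining $C_0$ and $C_1$ are the $G_i$.

**Theorem 3** *Let $F$ be $C^\infty$ and let $\nabla f$ be locally Lipschitz. Suppose that $\mathcal E(\xi)$ is bounded, uniformly for $\xi$ in bounded sets. Then the following holds for almost every $\xi$.*

*Assumptions (A1)–(A3) are satisfied for some $\epsilon,\eta,\Lambda$. If the algorithm starts at a point of $\mathcal E(\xi)$ and its multipliers, with parameters as in Theorem 2, then the component $(\bar x,\bar u)$ of every cluster point is B-stationary for $f$ on $\mathcal E(\xi)$.*

The boundedness hypothesis holds, for example, when $C_0$ is bounded and either $C$ is bounded or $F(x,\cdot)$ is uniformly strongly monotone.

**Proof.** If $z\in\mathcal F_1$, then $(x,u)\in\mathcal E(\xi-h(z))$. So $(x,u)$, $Y$ and $g:=A_0^T\pi+A^T\lambda$ are bounded on $\mathcal F_1$. The identity $g^T(v^\circ-v)=\lambda^T(Av^\circ-b)$ bounds $\lambda$, and then $\pi$ is bounded too. Thus $\mathcal F_1$ is bounded, and Theorem 1 gives (A1)–(A3) for almost every $\xi$.

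Let $\bar z$ be a cluster point. For $(x,u)\in\mathcal E(\xi)$, let $g$ be the first block of $F(x,u)+\xi$. The associated multipliers $(\pi,\lambda)$ are exactly the optimal solutions of the linear program

$$\max\{b_0^T\pi+b^T\lambda:\ A_0^T\pi+A^T\lambda=g,\ \lambda\ge0\}.$$

The solution set of a linear program is Lipschitz continuous in the Hausdorff metric, as a function of the right-hand side, wherever it is nonempty [17]. Hence $(x,u)$ extends to a point $z\in\mathcal F_0$ with

$$\|z-\bar z\|=O(\|(x,u)-(\bar x,\bar u)\|).$$

The inequality in Theorem 2(c) therefore holds on $\mathcal E(\xi)$ with a larger constant. This implies B-stationarity. ■

Only the costs are perturbed in Theorem 3, so the polyhedra keep their combinatorial structure. The theorem gives no lower bound on $\epsilon$ or $\eta$.

One may ask whether curved constraints can be degenerate as well. The most favorable case is $F(x,u)=-x$ with $x$ unrestricted. The feasible set is then the graph of the normal cone map $N_C$, and perturbing the costs merely translates it. Even this case is hard.

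**Proposition 1** *Let $C$ be given by convex quadratic inequalities that have a Slater point. It is coNP-hard to decide whether a given point of $\{(u,x):x\in N_C(u)\}$ is B-stationary for a given linear function.*

**Proof.** Take a graph with $n$ vertices, edge set $E$ and maximum cut size $k^*$, and take an integer $k$. Deciding whether $k^*\ge k$ is NP-complete [14]. Let $C$ consist of all $u=(s,v,w)\in\Re\times\Re^n\times\Re^E$ such that

$$0\le v_i\le s\quad\forall i,\qquad w_{ij}\ge\pm s(v_i-v_j)+s^2+\|v\|^2\quad\forall ij\in E.$$

These constraints are convex and have a Slater point. Let $\bar u=0$, and let $\bar x\in N_C(0)$ have entries $-1$ in the $w$-coordinates and $0$ elsewhere. Put

$$f(u,x):=(k+2|E|-\tfrac12)s-x_s,$$

where $x_s$ is the $s$-coordinate of $x$.

For $x\in N_C(u)$ there are nonnegative multipliers $\mu^\pm_{ij}$ and $\zeta_i$ such that

$$x_{w_{ij}}=-(\mu^+_{ij}+\mu^-_{ij}),\qquad x_s=\sum_{ij\in E}\big[(\mu^+_{ij}-\mu^-_{ij})(v_i-v_j)+2(\mu^+_{ij}+\mu^-_{ij})s\big]-\sum_i\zeta_i.$$

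By convexity, $\sum_{ij\in E}|v_i-v_j|\le k^*s$. Hence $\|x-\bar x\|\le\delta$ implies $x_s\le(1+\delta)(k^*+2|E|)s$. If $k^*<k$, it follows that $f\ge0$ near $(\bar u,\bar x)$. That point is then a local minimizer, and so is B-stationary.

Now suppose that $k^*\ge k$. For $s>0$, let $v$ be $s$ times the indicator vector of a maximum cut, and take $w$ as small as possible. Put multiplier $1$ on one active constraint of each edge, and $0$ on all other constraints. This defines a feasible curve, polynomial in $s$, that starts at $(\bar u,\bar x)$. Along it, $f=(k-k^*-\frac12)s\le-s/2$. So $(\bar u,\bar x)$ is not B-stationary. ■

The reduction encodes norm maximization in a tangent cone, as in [24].

## 6 Conclusion

Under uniform regularity, boundedness and Lipschitz gradients, and from a nearly feasible start, B-stationary points of (1) can be computed by convex programming and rounding. No branches need to be enumerated or sampled. We know of no earlier algorithm with convex subproblems that has this guarantee for semidefinite or second-order cone complementarity without strict complementarity.

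The iteration bounds depend on the regularity constants, which can be small for a particular problem. We do not know whether the exponent $4/3$ can be raised to $2$ for symmetric cones. The algorithm has not been tested numerically; for problems with ordinary complementarity constraints, [6, 13, 18] provide natural points of comparison.

## References

[1] Ageev, A. A. and Sviridenko, M. I., *Pipage rounding: a new method of constructing algorithms with proven performance guarantee*, J. Comb. Optim., 8 (2004), 307–328.

[2] Benko, M. and Gfrerer, H., *On estimating the regular normal cone to constraint systems and stationarity conditions*, Optimization, 66 (2017), 61–92.

[3] Bochnak, J., Coste, M. and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] Brunsch, T. and Röglin, H., *Finding short paths on polytopes by the shadow vertex algorithm*, in Proc. ICALP 2013, 279–290.

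[5] Cartis, C., Gould, N. I. M. and Toint, Ph. L., *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[6] Pozharskiy, A., Pacaud, F., Diehl, M. and Nurkanović, A., *CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints*, arXiv:2604.18726, 2026.

[7] Ding, C., Sun, D. and Ye, J. J., *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Math. Programming, 147 (2014), 539–579.

[8] Faraut, J. and Korányi, A., *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[9] Fukushima, M. and Tseng, P., *An implementable active-set algorithm for computing a B-stationary point of the mathematical program with linear complementarity constraints*, Technical Report 99020, Kyoto University, 1999; revised in SIAM J. Optim., 12 (2002), 724–739.

[10] Fukushima, M. and Tseng, P., Erratum to [9], SIAM J. Optim., 17 (2007), 1253–1257.

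[11] Gfrerer, H. and Outrata, J. V., *On computation of generalized derivatives of the normal-cone mapping and their applications*, Math. Oper. Res., 41 (2016), 1535–1556.

[12] Giallombardo, G. and Ralph, D., *Multiplier convergence in trust-region methods with application to convergence of decomposition methods for MPECs*, Math. Programming, 112 (2008), 335–369.

[13] Hu, Z., Liu, X., Zeng, S. and Zhang, J., *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[14] Garey, M. R., Johnson, D. S. and Stockmeyer, L., *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), 237–267.

[15] Kirches, C., Larson, J., Leyffer, S. and Manns, P., *Sequential linearization method for bound-constrained mathematical programs with complementarity constraints*, SIAM J. Optim., 32 (2022), 75–99.

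[16] Leyffer, S. and Munson, T. S., *A globally convergent filter method for MPECs*, Preprint, Argonne National Laboratory, 2007.

[17] Mangasarian, O. L. and Shiau, T.-H., *Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems*, SIAM J. Control Optim., 25 (1987), 583–595.

[18] Nurkanović, A. and Leyffer, S., *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[19] Olikier, G. and Waldspurger, I., *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., 35 (2025), 1004–1029.

[20] Pang, J.-S. and Fukushima, M., *Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints*, Comput. Optim. Appl., 13 (1999), 111–136.

[21] Powers, R. T. and Størmer, E., *Free states of the canonical anticommutation relations*, Comm. Math. Phys., 16 (1970), 1–33.

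[22] Scheel, H. and Scholtes, S., *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), 1–22.

[23] Scholtes, S. and Stöhr, M., *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), 851–863.

[24] Tian, L. and So, A. M.-C., *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

[25] Wachsmuth, G., *Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity*, Set-Valued Var. Anal., 25 (2017), 133–175.

[26] Yamamura, H., Okuno, T., Hayashi, S. and Fukushima, M., *A smoothing SQP method for mathematical programs with linear second-order cone complementarity constraints*, Pacific J. Optim., 9 (2013), 345–372.

[27] Yan, T. and Fukushima, M., *Smoothing method for mathematical programs with symmetric cone complementarity constraints*, Optimization, 60 (2011), 113–128.

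[28] Ye, J. J. and Zhou, J., *First-order optimality conditions for mathematical programs with second-order cone complementarity constraints*, SIAM J. Optim., 26 (2016), 2820–2846.
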